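# A Sharp Bound for the Expected Number of Shadow Vertices under Rotation Symmetry with Arbitrary Capacities and Centres

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the polyhedron $X=\{x\mid a_i^T(x-p_i)\le b_i,\ i=1,\dots,m\}\subset\mathbb R^n$ with $m\ge n\ge3$. The rows $a_i$ are independent and rotation symmetric, but need not be identically distributed. The capacities $b_i\in\mathbb R$ and the centres $p_i\in\mathbb R^n$ are arbitrary and fixed in advance. Let $S$ be the number of shadow vertices of $X$ under projection on an independent, uniformly distributed two-dimensional plane. We prove

$$E(S)\le Const.\cdot n^2\sqrt{(em/n)^{2/(n-1)}-1}.$$

Borgwardt proved $E(S)\le Const.\cdot n^2m^{1/(n-1)}$ for identically distributed rows with $b_i=1$ and $p_i=0$. Our bound needs none of these three assumptions and is never of larger order. For $m\le2^n$ it has order $n^{3/2}\sqrt{\ln(em/n)}$. Its order is attained for all $m\ge Const.\cdot n$. When both $n$ and $m/n$ tend to infinity, the best constant tends to $2$.

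For $p_i=0$ and capacities of any sign, we also give a complete randomized Simplex-Method whose expected number of pivot steps is at most $Const.\cdot n$ times this bound.

## 1 Shadow vertices under arbitrary capacities and their algorithmic role

We study linear programs

$$\text{maximize } v^Tx\quad\text{subject to}\quad a_1^Tx\le b_1,\dots,a_m^Tx\le b_m,\qquad x\in\mathbb R^n,\ m\ge n. \tag{1}$$

A vertex of a polyhedron is a *shadow vertex* for the plane $\operatorname{lin}(u,v)$ if the orthogonal projection on that plane maps it to a vertex of the image. The parametric Simplex-Method, run with objectives from this plane, visits only shadow vertices. Their number $S$ therefore bounds the number of pivot steps.

In the rotation symmetry model (RSM), all $b_i$ equal $1$, and $a_1,\dots,a_m,u,v$ are independent, identically distributed and rotation symmetric. The main theorem of Borgwardt (1999) says that then

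$$E(S)\le C\,n^2m^{1/(n-1)}. \tag{2}$$

Throughout, $C$ denotes positive absolute constants, which may change from line to line.

This leaves two questions. First, RSM makes the origin feasible and gives all restrictions the same distribution around it. For capacities of arbitrary sign, Borgwardt (1999, Section 8) reports good bounds for only two special distributions and leaves the general case open. Second, the lower bound showing that (2) is sharp concerns $m\to\infty$ with $n$ fixed.

We consider the polyhedra

$$X=\{x\in\mathbb R^n\mid a_i^T(x-p_i)\le b_i,\ i=1,\dots,m\} \tag{3}$$

under the following assumption.

> **General model.** The vectors $a_1,\dots,a_m,u,v$ are independent, and each has a rotation symmetric distribution on $\mathbb R^n\setminus\{0\}$. These distributions may differ. The capacities $b_i\in\mathbb R$ and the centres $p_i\in\mathbb R^n$ are arbitrary and deterministic.

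Thus each bounding hyperplane is a random tangent hyperplane of a ball of its own, and either side may be the feasible one. No feasible point is known, and $X$ may be empty or unbounded. Put

$$B(m,n):=n^2\sqrt{(em/n)^{2/(n-1)}-1}.$$

**Theorem 1.** *In the general model, for all $m\ge n\ge3$,*

$$E(S)\le\Big(2+\frac{C}{n^{1/5}}+\frac{C}{\sqrt{\ln(em/n)}}\Big)\,B(m,n). \tag{4}$$

For $n=2$ one has $S\le m$ trivially. Since $B(m,n)\le n^2m^{1/(n-1)}$, the bound (2) holds throughout the general model. For $m\le2^n$ we have $B(m,n)\le Cn^{3/2}\sqrt{\ln(em/n)}$. The proof conditions on all triples $(\|a_i\|,b_i,p_i)$, so these may also be jointly random, provided that they are independent of the directions $a_i/\|a_i\|$ and of $u,v$.

Neither the order of $B$ nor the constant $2$ can be improved.

**Theorem 2.** *Let the $a_i$ be uniform on the unit sphere, and let $b_i=1$, $p_i=0$. Then $E(S)\ge B(m,n)/C$ for all $n\ge3$ and $m\ge Cn$. If $n\to\infty$ and $m/n\to\infty$, at any relative speed, then $E(S)/B(m,n)\to2$.*

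In this limit, therefore, no choice of radial distributions, capacities and centres is worse, to first order, than the uniform distribution on the sphere.

Our last result answers the question about arbitrary capacities for a complete solution method.

**Theorem 3.** *Let $m\ge n\ge3$. Fix $b\in\mathbb R^m$ and $v\ne0$, and let the $a_i$ be independent and rotation symmetric on $\mathbb R^n\setminus\{0\}$. The randomized Simplex-Method of Section 8 almost surely solves (1) or recognizes it as infeasible or unbounded. Its total number $s_t$ of pivot steps satisfies*

$$E(s_t)\le C\,n\,B(m,n)\le C\,n^3m^{1/(n-1)}.$$

The closest earlier work on general capacities is Göhl and Borgwardt (2014), who treat cylindric distributions of the extended rows. There, as in the two cases of Borgwardt (1999), the capacities are random with a prescribed type of distribution. For Gaussian rows in RSM, the order $n^{3/2}\sqrt{\ln m}$ appears in the asymptotic analysis of Borgwardt (1987). Smoothed analysis (Dadush and Huiberts (2020), Bach and Huiberts (2025)) allows Gaussian rows with arbitrary means, which our model does not. Those shadow bounds assume unit or randomly perturbed capacities, and contain a term of order $n^3$ times logarithms.

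Our proof works in the primal space. We delete one restriction and count how often its hyperplane crosses the shadow path of the remaining polyhedron. Integration by parts on the normal fan bounds this number by a concave function of the probability that the deleted restriction is violated, plus an angular length. Sections 5 and 6 control that length. This is where negative capacities and different centres cause the difficulty.

Several ingredients have precedents.

- Lemma 1 is a form of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).
- Kelner and Spielman (2006), Black and Criado (2024), and Bach, Black, Huiberts and Kafer (2025) estimate shadows through perimeter or mean width.
- Bach and Huiberts (2025) weight the perimeter by the inverse distance from the origin.
- The method of Section 8 combines Borgwardt's dimension-by-dimension method with the constraint-by-constraint principle of Adler, Karp and Shamir (1986).

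## 2 Basics of the counting method

We write $\omega_n$ for the unit sphere in $\mathbb R^n$ and $\gamma_k$ for the standard Gaussian measure on a $k$-dimensional space. $Z_k$ denotes a binomial variable with parameters $k$ and $\frac12$.

For Theorem 3 we also need sections of $X$. Fix $m\ge n\ge3$ and $2\le d\le n$, and regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^n$. An *instance* consists of $N$ halfspaces, $d\le N\le m$,

$$H_i=\{x\in\mathbb R^d\mid\theta_i^T(x-p_i)\le r_i\}.$$

Here $p_i\in\mathbb R^d$ and $r_i\ne0$ are fixed, and the $\theta_i$ are independent and uniform on $\omega_n$. The normals of the $H_i$ in $\mathbb R^d$ are the truncations of the $\theta_i$, which are again rotation symmetric. Put

$$X=\bigcap_iH_i,\qquad X_{-j}=\bigcap_{i\ne j}H_i,\qquad X_{[k]}=\bigcap_{i\le k}H_i.$$

Shadow vertices refer to an independent uniform plane $W\subset\mathbb R^d$. Let $S^*\le\binom md$ be the supremum of $E(S)$ over all instances.

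**Proposition 1.** *$S^*$ is at most the right side of (4).*

Theorem 1 follows with $d=n$, $\theta_i=a_i/\|a_i\|$ and $r_i=b_i/\|a_i\|$, after conditioning on the norms. If some $r_i$ vanish, replace them by $\varepsilon>0$, obtaining $X_\varepsilon$. Almost surely, each shadow vertex of $X$ is the unique optimum for some objective in $W$, and the optimal faces of $X_\varepsilon$ for that objective converge to it. Hence $S(X)\le\liminf_{\varepsilon\to0}S(X_\varepsilon)$, and Fatou's lemma applies.

A fixed point lies on $\partial H_i$ with probability zero. So, almost surely, any $d$ normals are linearly independent and no $d+1$ hyperplanes meet. Every intersection of at least $d$ of the halfspaces is then either empty or a simple $d$-dimensional polyhedron with a vertex. For an empty polyhedron, all quantities below are zero.

Let $P$ be such a polyhedron. Write $K_x$ and $K_F$ for the normal cones of a vertex $x$ and an edge $F$, and put $K_P=\bigcup_xK_x$. For almost every $v\in K_P$ there is a unique optimal vertex $x(v)$.

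Call $F$ a *shadow edge* if $W\cap K_F\ne\{0\}$. The plane $W$ meets $\operatorname{lin}K_F$ in a uniform line, so this event has probability

$$\alpha(F):=2\gamma_{d-1}(K_F)$$

(compare formula (30) of Borgwardt (1999)). Almost surely, a shadow vertex lies on exactly two shadow edges, and any other vertex lies on none. At most two shadow edges are unbounded. Put $T(P)=\sum_F\alpha(F)$, and let $U(P)$ be the part of this sum that comes from unbounded edges. Then

$$U(P)\le2,\qquad T(P)\le E_W(S)+1. \tag{5}$$

Now let $N>d$. A pair consisting of an edge of $X$ and one of its endpoints determines the restriction $j$ that is active at the endpoint but not along the edge. The edge extends to an edge of $X_{-j}$ which has the same normal cone and meets $\partial H_j$. This correspondence is bijective, and gives the *counting formula*

$$2E(S)=\sum_{j=1}^NE\sum_{F\text{ edge of }X_{-j}}\alpha(F)\,\Pr(\partial H_j\cap F\ne\emptyset\mid X_{-j}). \tag{6}$$

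By Wendel (1962), $k$ independent rotation symmetric vectors in $\mathbb R^d\setminus\{0\}$ lie in a common linear halfspace with probability $\Pr(Z_{k-1}<d)$. Adjoining $-v$ to them shows that, for every fixed $v\neq0$,

$$\Pr(v\text{ lies in the cone of the }k\text{ vectors})=\Pr(Z_k\ge d). \tag{7}$$

Let $L_\Delta$ be the line defined by a set $\Delta$ of $d-1$ restrictions, and let $\alpha(\Delta)$ be twice the Gaussian measure of the cone of their normals. Sign changes of the normals produce $2^{d-1}$ cones that tile their span. The line carries an unbounded edge only if its direction has scalar products of one sign with all other normals. Therefore

$$E\,\alpha(\Delta)=2^{2-d},\qquad E\,U(X_{[k]})\le4\Pr(Z_k=d-1). \tag{8}$$

We next fix notation for spherical caps. The first coordinate $\theta^1$ of a uniform $\theta\in\omega_n$ has density $f(h)=f(0)(1-h^2)^{(n-3)/2}$. For $0\le h<1$ put

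$$q(h)=\Pr(\theta^1>h),\qquad I(h)=f(h)\sqrt{1-h^2},\qquad\lambda=\frac h{\sqrt{1-h^2}},\qquad\tau=(n-2)\lambda^2.$$

For $h\ge1$ put $q(h)=I(h)=0$. Define $J$ on $[0,\frac12]$ by $J(q(h))=I(h)$, and write $\eta=2/(n-1)$.

The numbers $\mu_n=E|\theta^1|=2f(0)/(n-1)$ decrease with $n$. They satisfy $\mu_2=2/\pi$, $\mu_n\le n^{-1/2}$ and $\mu_{n-1}\mu_n=2/(\pi(n-1))$. Consequently

$$f(0)\le\frac{\sqrt n}2,\qquad\mu_{n-1}f(0)=\frac1\pi,\qquad\mu_{n-1}\sqrt{n-2}\ge\frac2\pi,\qquad\frac{\mu_{n-1}}{\mu_n}\le\frac n{n-1}. \tag{9}$$

For fixed $\tau$, the value $q(h)$ is positive for each $n$ and tends to a Gaussian tail probability as $n\to\infty$. Thus

$$\inf\{q(h)\mid n\ge3,\ \tau\le\tau_0\}>0\quad\text{for every }\tau_0. \tag{10}$$

Let $h_0$ be the value of $h$ with $\tau=12$. Then $q(h_0)\ge1/C$.

**Lemma 1.** *Let $N>d$, and let $v$ be an independent standard Gaussian vector in $\mathbb R^d$. Put $q_j=q(|r_j|/\|x_{-j}(v)-p_j\|)$ if $X_{-j}$ has an optimal vertex $x_{-j}(v)$, and $q_j=0$ otherwise. Then $\sum_jE\,q_j\le n+1$.*

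*Proof.* A fixed point $x$ violates $H_j$ with probability $q(h)$ or $1-q(h)$, where $h=|r_j|/\|x-p_j\|$. Both are at least $q(h)$. So it suffices to show that there are at most $d+1$ indices $j$ for which $x_{-j}(v)$ exists and violates $H_j$.

If $X$ is empty, Helly's theorem provides $d+1$ restrictions with empty intersection, and $X_{-j}$ is empty for all other $j$. If $v^Tx$ is unbounded on $X$, no $x_{-j}(v)$ exists. Otherwise $x_{-j}(v)=x(v)$ unless $j$ is one of the $d$ restrictions active at $x(v)$. □

The next estimates are proved in the Appendix.

**Lemma 2.** *$J$ is increasing and concave, with $J(0)=0$. For $0\le h<1$ and $q=q(h)$,*

$$(n-1)q\lambda\le J(q)\le(n-1)q\sqrt{\big(\tfrac e{2q}\big)^\eta-1},\qquad1+\lambda^2\ge\Big(Cq\sqrt{\min\{n,\ln\tfrac e{2q}\}}\Big)^{-\eta}.$$

Put $\bar q=\min\{\frac12,\frac{n+1}m\}$, so that $1/(2\bar q)\le m/n$. The two lemmas and Jensen's inequality give

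$$\sum_jE\,J(q_j)\le mJ(\bar q)\le B(m,n). \tag{11}$$

## 3 An integration formula on the normal fan

In this section the polyhedron $P$ is fixed, as is a point $p$ lying on none of its bounding hyperplanes. For $x$ on an edge $F$ with unit direction $w$, and for $v\in K_F$, put

$$t=\|x-p\|,\qquad c=w^T(x-p)/t,\qquad\sigma=\sqrt{1-c^2},\qquad y=v^T(x-p).$$

With $s$ denoting arc length, define a measure $\nu_P$ by

$$\int\phi\,d\nu_P=2\sum_F\int_{K_F}\int_F\phi\,ds\,d\gamma_{d-1}(v).$$

The following is a weighted version of the classical formula for the mean width in terms of edge lengths and external angles.

**Proposition 2.** *Let $g(t,y)\ge0$ be bounded, and nondecreasing and locally absolutely continuous in $t>0$. For each $t$, let it have a bounded continuous derivative in $y$. Then*

$$\int\Big(\frac gt\sigma^2+g_tc^2\Big)d\nu_P=2\sqrt{2\pi}\int_{K_P}\Big(\frac ytg-tg_y\Big)d\gamma_d+2\sum_{F\text{ unbounded}}\int_{K_F}g(\infty,y)\,d\gamma_{d-1}. \tag{12}$$

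*In the integral over $K_P$, both $t$ and $y$ are evaluated at $x(v)$.*

*Proof.* Consider the vector field $\Psi(x,v)=g(t,y)(x-p)/t$. It satisfies $v^T\Psi-\operatorname{div}_v\Psi=\frac ytg-tg_y$.

The facets of a vertex cone $K_x$ are the cones $K_F$ of the edges at $x$. The outer normal of such a facet is the direction $w_{x,F}$ in which $F$ leaves $x$. The divergence theorem gives

$$\sqrt{2\pi}\int_{K_x}(v^T\Psi-\operatorname{div}_v\Psi)\,d\gamma_d=-\sum_{F\ni x}\int_{K_F}\Psi(x,v)^Tw_{x,F}\,d\gamma_{d-1}.$$

Sum over all vertices. A bounded edge contributes the increment of $\Psi^Tw=gc$ along the edge. An unbounded edge contributes this increment minus $g(\infty,y)$. Along an edge, $y$ is constant, $dt/ds=c$ and $dc/ds=\sigma^2/t$. Hence $d(gc)/ds=g\sigma^2/t+g_tc^2$, and (12) follows. □

Suppose that $g$ depends only on $t$. The vertex $x(v)$ depends only on the direction of $v$, and $E\|v\|=\sqrt{2/\pi}/\mu_d$. So (12) becomes

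$$\int\Big(\frac gt\sigma^2+g'c^2\Big)d\nu_P=\frac4{\mu_d}\int_{K_P}g(t)\cos\angle(v,x(v)-p)\,d\gamma_d+g(\infty)\,U(P). \tag{13}$$

Note that $1/\mu_d\le1/\mu_n\le C\sqrt n$.

**Definition 1.** For a measurable set $\mathcal L\subset(0,\infty)$ of distances, the *angular length* is

$$A(P,p;\mathcal L)=\int_{\{t\in\mathcal L\}}\frac\sigma t\,d\nu_P.$$

We write $A(P,p)$ when $\mathcal L=(0,\infty)$. This is the expected total angle that the shadow edges subtend at $p$.

Formula (13) controls $\sigma^2$, whereas $A$ involves $\sigma$. The difference matters on edges that point almost towards $p$. The next two lemmas deal with such edges.

**Lemma 3.** $A(P,p)^2\le C\,T(P)\,\big(\sqrt n\,\gamma_d(K_P)+U(P)\big)$.

*Proof.* On an edge $F$, let $\varphi\in(-\frac\pi2,\frac\pi2)$ be the angle at $p$ between $x$ and the point of the edge's line nearest to $p$. Then $\sigma=\cos\varphi$ and $d\varphi=\sigma\,ds/t$. If $F$ subtends the angle $\varphi_F$, then

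$$\int_F\frac{\sigma^2}t\,ds\ge1-\cos\varphi_F\ge\frac2{\pi^2}\varphi_F^2.$$

Apply the Cauchy–Schwarz inequality to $A=\sum_F\alpha(F)\varphi_F$, and then use (13) with $g=1$. □

By (5) and Cauchy–Schwarz, every instance, every fixed $p$ and every event $\mathcal E$ therefore satisfy

$$E\big(A(X,p)\,1_{\mathcal E}\big)\le C\sqrt{(S^*+1)\sqrt n\,\Pr(\mathcal E)}. \tag{14}$$

**Lemma 4.** *Let $t_0>0$, $\mathcal L\subset[t_0,\infty)$ and $\int_{\mathcal L}dt/t\le L$. Then*

$$A(P,p;\mathcal L)\le C(\sqrt n+\sqrt L)\Big(\gamma_d\{v\in K_P\mid\|x(v)-p\|\ge t_0\}+U(P)\Big).$$

*Proof.* Put $R=\sqrt n+\sqrt L$. Let $\psi_0$ vanish up to $t_0-\varepsilon$, rise linearly to $R$ at $t_0$, and be constant afterwards. Define

$$\psi(t)=\psi_0(t)+\frac1R\int_{\mathcal L\cap(0,t)}\frac{dt'}{t'}\le2R,\qquad g(t,y)=\frac{t\,\psi(t)}{\sqrt{t^2+y^2}}.$$

With $\kappa=y/t$ we have

$$\frac ytg-tg_y=\psi\Big(\frac\kappa{(1+\kappa^2)^{1/2}}+\frac\kappa{(1+\kappa^2)^{3/2}}\Big)\le2\psi.$$

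So the right side of (12) is at most $CR\,\big(\gamma_d\{v\in K_P\mid\|x(v)-p\|>t_0-\varepsilon\}+U(P)\big)$.

The integrand on the left is nonnegative and equals

$$\frac1{t\sqrt{1+\kappa^2}}\Big(\psi\sigma^2+t\psi'c^2+\frac{\kappa^2}{1+\kappa^2}\psi c^2\Big).$$

For almost every $t\in\mathcal L$ we have $\psi\ge R$ and $t\psi'\ge1/R$. Suppose also that $\|v\|\le2\sqrt n$, so that $|\kappa|\le2\sqrt n$.

- If $|\kappa|\le1$, the integrand is at least $(R\sigma^2+c^2/R)/(\sqrt2\,t)\ge\sigma/(\sqrt2\,t)$. For $|c|\ge\frac12$ this is the inequality of the means. For $|c|<\frac12$ it follows from $R\sigma\ge1$.
- If $|\kappa|>1$, the integrand is at least $R/(2t\sqrt{1+4n})\ge1/(5t)$.

The condition $\|v\|\le2\sqrt n$ retains at least three quarters of the Gaussian measure of each cone $K_F$. Hence the left side of (12) is at least $\frac3{20}A(P,p;\mathcal L)$. Let $\varepsilon\to0$. □

## 4 Insertion into the counting formula

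This section produces the main term of the bound. Put

$$t_j=|r_j|/h_0,\qquad A_j=A\big(X_{-j},p_j;(t_j,\infty)\big).$$

**Proposition 3.** *Every instance with $N>d$ satisfies*

$$E(S)\le\frac{2n}{n-1}B(m,n)+Cn^{3/2}+2\sum_jE\,A_j.$$

We need the probability that a random hyperplane crosses a given edge. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $F$ be a segment or ray on a line that misses $p$, and let $r\neq0$. The hyperplane $\{x\mid\theta^T(x-p)=r\}$, with $\theta$ uniform on $\omega_n$, meets $F$ with probability $\int_F\delta\,ds$, where*

$$\mu_{n-1}I(|r|/t)\,\frac{\sigma^2}t\ \le\ \delta\ \le\ \frac gt\sigma^2+g'c^2+\frac{4\sigma}t\,1_{\{t>|r|/h_0\}}$$

*almost everywhere, and $g(t)=\mu_{n-1}I(|r|/t)+q(|r|/t)$.*

*Proof of Proposition 3.* The $j$-th summand in (6) is $E\int\delta\,d\nu_{X_{-j}}$, with $p=p_j$ and $r=r_j$. Insert the upper bound of Lemma 5 and apply (13). Since $g(\infty)=\frac1\pi+\frac12<1$,

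$$2E(S)\le\sum_j\Big(\frac4{\mu_n}E\big(\mu_{n-1}J(q_j)+q_j\big)+E\,U(X_{-j})+4E\,A_j\Big).$$

By (8),

$$\sum_jE\,U(X_{-j})\le4N\Pr(Z_{N-1}=d-1)=8d\Pr(Z_N=d)\le8n.$$

Now use (9), (11) and Lemma 1. □

## 5 Partitioning the range of distances

The capacities and centres may differ by arbitrarily many orders of magnitude. We therefore cannot apply Lemma 4 to all distances at once. We show that only a small set of distances needs it.

Choose absolute constants $C_1,C_2$, large enough for the estimates below, and put

$$k_0=\lceil C_1(n+\ln m)\rceil,\qquad\ell=\big\lceil C_2\big(\sqrt{n\ln k_0}+\ln k_0\big)\big\rceil.$$

**Proposition 4.** *For every instance and every fixed $p\in\mathbb R^d$,*

$$E\,A(X,p)\le C\Big(\sqrt n+\sqrt{\ell\ln m}+\frac{\sqrt{S^*+1}}{k_0}\Big).$$

*Proof.* Translate so that $p=0$. Put $\rho_i=\|p_i\|+|r_i|$, renumber so that $\rho_1\le\dots\le\rho_N$, and put $\rho_{N+1}=\infty$. Let $M=m^6$.

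If $\|x\|\ge M\rho_i$, then $x\in H_i$ implies $\theta_i^Tx/\|x\|\le1/M$. This has probability at most $\frac12+f(0)/M\le\frac12(1+\frac1m)$. For a fixed point $x$ and an index set $\Gamma\subset\{1,\dots,k\}$, we conclude that

$$\Pr(x\in H_i\text{ for all }i\in\Gamma)\le e\,2^{-|\Gamma|}\qquad\text{if }\|x\|\ge M\rho_k. \tag{15}$$

Put $k_+=2d+\ell$. Put $k_-=\min\{2d-\ell,N\}$ if $\ell\le d$, and $k_-=0$ otherwise. For large $C_2$, Hoeffding's inequality gives

$$\Pr(Z_{k_+}\le d)\le k_0^{-4},\qquad\Pr(Z_{k_-}\ge d-1)\le k_0^{-4}. \tag{16}$$

*Two exceptional events.* Let $\mathcal E_1$ be the event that some $\partial H_i$ has distance at most $\rho_i/M$ from the origin. This requires $|r_i+\theta_i^Tp_i|\le\rho_i/M$, which is impossible when $\|p_i\|\le\rho_i/4$. Otherwise $\theta_i^Tp_i$ has density at most $4f(0)/\rho_i$. So

$$\Pr(\mathcal E_1)\le8mf(0)/M\le Ck_0^{-4}.$$

Let $\mathcal E_2$ be the event that $N\ge k_+$ and $X$ contains a point of norm greater than $M^2\rho_{k_+}$. Consider the $2d$ objectives $\pm x^1,\dots,\pm x^d$ on $X_{[k_+]}$. On $\mathcal E_2$, one of them is unbounded or has an optimal vertex of norm at least $M\rho_{k_+}$.

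For a fixed objective, the first alternative has probability at most $\Pr(Z_{k_+}<d)$, by (7). For the second, sum over all bases. The cone of a basis contains the objective with probability $2^{-d}$, and (15) applies to the other restrictions. This gives at most $e\binom{k_+}d2^{-k_+}=e\Pr(Z_{k_+}=d)$. By (16), $\Pr(\mathcal E_2)\le Ck_0^{-3}$.

By (14), the two events contribute at most $C\sqrt{S^*+1}/k_0$. Outside them, we divide the distances into three classes.

*Small distances: $t\le\rho_{k_-+1}/M$.* Only the first $k_-$ hyperplanes reach this ball. If $k_-=0$, there is no contribution. Otherwise $k_-\ge d$, and the contribution is at most $A(X_{[k_-]},0)$. By Lemma 3, (5), (7), (8) and (16), its expectation is at most

$$C\sqrt{(S^*+1)\sqrt n\,k_0^{-4}}\le C\sqrt{S^*+1}/k_0.$$

*Critical distances.* Let $\mathcal L$ be the union of the intervals $[\rho_k/M,\,M^2\rho_k]$ with $k_-<k\le\min\{k_+,N\}$. There are at most $3\ell$ of them, so $\int_{\mathcal L}dt/t\le9\ell\ln M$. Lemma 4 bounds their contribution by $C(\sqrt n+\sqrt{\ell\ln m})$.

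*Gaps.* Let $t$ be any other distance attained on $X$, and let $k>k_-$ be the largest index with $\rho_k/M\le t$. If $k>k_+$, then $t$ would lie in $[\rho_{k_+}/M,\,M^2\rho_{k_+}]\subset\mathcal L$, because $\mathcal E_2$ does not occur. Hence $k\le k_+$, and $t$ lies in the gap

$$M^2\rho_k<t<\rho_{k+1}/M.$$

An edge reaching this gap lies on a line $L_\Delta$ with $\Delta\subset\{1,\dots,k\}$. Condition on the restrictions in $\Delta$. By (15), each point of the line within the gap is feasible with probability at most $e\,2^{-(k-d+1)}$. The whole line subtends the angle $\pi$. By (8), all gaps together contribute at most

$$\sum_{k\ge d-1}\binom k{d-1}\,2^{2-d}\,\pi e\,2^{-(k-d+1)}=2\pi e\sum_{k\ge d-1}\binom k{d-1}2^{-k}=4\pi e.\qquad\square$$

## 6 Summation over the restrictions

We now prove Proposition 1. If $N=d$, then $S\le1$. So let $N>d$, and renumber so that $|r_1|\le\dots\le|r_N|$. For $j\le k_0$, we bound $E\,A_j$ by applying Proposition 4 to $X_{-j}$. The remaining indices can be treated together.

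**Lemma 6.** $\displaystyle\sum_{j>k_0}E\,A_j\le Cn^{3/2}+C\sqrt{S^*+1}$.

*Proof.* Assume $N>k_0$. Let $\mathcal E$ be the event that $X_{[k_0]}$ contains two points at distance greater than $2t_{k_0}$. Then it has an unbounded edge, or two vertices at such a distance. The first possibility has probability at most $2\binom{k_0}{d-1}2^{-(k_0-d+1)}$.

For the second, condition on two bases whose basic solutions are that far apart. For each other $i\le k_0$, one of the two points has distance greater than $t_i$ from $p_i$. It violates $H_i$ with probability at least $q(h_0)\ge1/C$. Summing over pairs of bases, we obtain for large $C_1$

$$\Pr(\mathcal E)\le3\,(ek_0/n)^{2n}\,(1-q(h_0))^{k_0-2n}\le m^{-3}.$$

By (14), this event contributes at most $C\sqrt{S^*+1}$ to the sum.

Outside $\mathcal E$, and for $j>k_0$, the polyhedron $X_{-j}\subset X_{[k_0]}$ has diameter at most $2t_j$. The distances from $p_j$ which exceed $t_j$ and are attained on it lie in an interval $[t',3t']$ with $t'\ge t_j$. Lemma 4 gives

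$$A_j\le C\sqrt n\;\gamma_d\{v\mid q_j\ge q(h_0)\}.$$

Markov's inequality and Lemma 1 finish the proof. □

Propositions 3 and 4 and Lemma 6 hold for all instances. Taking the supremum gives

$$S^*\le\frac{2n}{n-1}B+Ck_0\big(\sqrt n+\sqrt{\ell\ln m}\big)+C\sqrt{S^*+1},\qquad B=B(m,n). \tag{17}$$

To compare the terms, put $z=\ln(em/n)\ge1$ and $\zeta=1+z/n$. Then

$$k_0\le Cn\zeta,\qquad\ell\le C\zeta\sqrt{n\ln n},\qquad\ln m\le2z\ln n.$$

Since $e^x-1\ge x(1+x)^3/C$ for $x\ge0$, we also have

$$B=n^2\sqrt{e^{\eta z}-1}\ge n^{3/2}z^{1/2}\zeta^{3/2}/C.$$

The middle term of (17) is therefore at most

$$C\big(z^{-1/2}+n^{-1/4}(\ln n)^{3/4}\big)B\le C\big(z^{-1/2}+n^{-1/5}\big)B.$$

As $S^*$ is finite, (17) first yields $S^*\le CB$. Its last term is then at most $C\sqrt B\le Cn^{-3/4}B$. This proves Proposition 1 and Theorem 1. □

## 7 A lower bound for the uniform distribution on the sphere

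To prove Theorem 2, let $d=n$, $p_i=0$ and $r_i=1$. Write $X^{(m)}$ for the polyhedron with $m$ restrictions. For Gaussian $v$, let $\chi_m$ be the expectation of $\cos\angle(v,x(v))$ on $X^{(m)}$, counting $0$ when there is no optimum. The following is proved in the Appendix.

**Lemma 7.** *$\chi_m\to1$ as $m/n\to\infty$, uniformly in $n\ge3$.*

Define a measure on $[0,\frac12]$ by

$$\Omega_m(\mathcal B)=E\int_{\{q(1/t)\in\mathcal B\}}\frac{\sigma^2}t\,d\nu_{X^{(m)}}.$$

By (13) with $g=1$, its total mass lies between $4\chi_m/\mu_n$ and $6/\mu_n$. Given a line $L_\Delta$, a point on it is feasible with probability $(1-q)^{m-n+1}$. Hence there is a measure $\Omega$, independent of $m$, such that

$$\Omega_m(dq)=\binom m{n-1}(1-q)^{m-n+1}\,\Omega(dq).$$

Fix $\beta\in(0,1)$. Define $q_*$ by $q_*/(1-q_*)=\beta(n-1)/m$, and put $m'=\lceil m/\beta\rceil$. Comparing $\Omega_m$ with $\Omega_{m'}$ gives

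$$\Omega_m([0,q_*))\le\Big(\frac m{m'}\Big)^{n-1}(1-q_*)^{-(m'-m)}\frac6{\mu_n}\le\frac{6e}{\mu_n}\big(\beta e^{1-\beta}\big)^{n-1}.$$

Apply (6) and the lower bound of Lemma 5 to $X^{(m+1)}$:

$$E(S)\ge\frac{m\mu_n}2\int J\,d\Omega_m\ge2mJ(q_*)\Big(\chi_m-5\big(\beta e^{1-\beta}\big)^{n-1}\Big). \tag{18}$$

It remains to estimate $J(q_*)$. Put $z=\ln(e(m+1)/n)$. Lemma 2 gives

$$mJ(q_*)\ge\beta(1-q_*)(n-1)^2\lambda,\qquad1+\lambda^2\ge e^{\eta(z-z_0)},$$

where $z_0=\ln\big(C_\beta\sqrt{\min\{n,z\}}\big)$ and $C_\beta\ge1$ depends only on $\beta$. For $z\ge z_0$, convexity gives $e^{\eta z_0}-1\le\frac{z_0}z(e^{\eta z}-1)$. Hence

$$\lambda^2\ge e^{-\eta z_0}\Big(1-\frac{z_0}z\Big)\big(e^{\eta z}-1\big).$$

For fixed $\beta$, the factor $e^{-\eta z_0}$ is bounded away from $0$ and tends to $1$ as $n\to\infty$. Both $z_0/z$ and $q_*$ tend to $0$ as $m/n\to\infty$.

With $\beta=\frac1{10}$, the term subtracted in (18) is below $\frac13$ for all $n\ge3$. Together with Lemma 7, this gives $E(S)\ge B(m+1,n)/C$ for $m\ge Cn$.

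If $n\to\infty$ and $m/n\to\infty$, then (18) gives $\liminf E(S)/B(m+1,n)\ge2\beta$ for every $\beta<1$. Theorem 1 supplies the matching upper bound. This proves Theorem 2. □

## 8 A complete solution method for arbitrary capacities

We recall the dimension-by-dimension method (Borgwardt (1987); Borgwardt (1999, Section 1)). It applies to nondegenerate problems with positive capacities. For $d=1,\dots,n$ it solves the problem restricted to $\mathbb R^d$. Stage $d\ge2$ needs one step to reach its starting vertex, and then visits only shadow vertices for the plane spanned by the $d$-th unit vector and the truncation of $v$. The method ends with an optimal vertex or detects unboundedness.

Renumber the variables of (1) so that $v^1\ne0$. Let $\Lambda$ be a symbolic large number, which means that every comparison is decided as it would be for all sufficiently large real $\Lambda$. Replace vanishing capacities by $1/\Lambda$.

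**Complete Method**

1. Draw $2n$ independent uniform vectors $\tilde a_i\in\omega_n$, and add the auxiliary restrictions $\tilde a_i^Tx\le\Lambda$.
2. Apply the dimension-by-dimension method to all restrictions with positive capacity. If it reports unboundedness, discard the auxiliary restrictions and return to step 1.
3. Treat the restrictions with $b_j<0$ in their given order. Let $X'$ be the polyhedron of the restrictions treated so far. If its optimal vertex violates restriction $j$, follow the optimal vertices of $X'$ for the objectives $v-\vartheta a_j$, with $\vartheta$ increasing from $0$. When an edge of this path meets the hyperplane $a_j^Tx=b_j$, pivot to the intersection point and proceed to the next restriction. If the path ends without meeting it, report infeasibility and stop.
4. If the final basis contains an auxiliary restriction, report unboundedness. Otherwise return that basis.

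*Proof of Theorem 3.* We first check correctness. All problems that occur are almost surely nondegenerate. The intersection point in step 3 maximizes $(v-\vartheta a_j)^Tx$ on $X'$ for some $\vartheta\ge0$, and restriction $j$ is active there. It therefore maximizes $v^Tx$ after that restriction has been added. Along the path, $a_j^Tx$ decreases strictly, so an unbounded edge must meet the hyperplane. A path that never meets it ends at a minimizer of $a_j^Tx$ on $X'$, which proves infeasibility.

By Farkas' lemma, the modified problem is feasible for large $\Lambda$ exactly when (1) is feasible. A final basis without auxiliary restrictions is optimal for (1), as we see by letting $\Lambda\to\infty$. If the final basis contains an auxiliary restriction, its multiplier is almost surely positive, so the optimal value tends to infinity with $\Lambda$. By weak duality, (1) then has no dual feasible solution and is unbounded.

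We now count pivots in one round, meaning one draw in step 1 and the work done with it. By Fatou's lemma, a bound that is uniform in real $\Lambda>0$ suffices. After conditioning on the norms, all polyhedra are instances with centres $0$ and at most $3m$ restrictions. Their distributions are rotation invariant, so any independent plane may replace $W$. Also $B(3m,n)\le CB(m,n)$. By Proposition 1 for $d=2,\dots,n$, step 2 costs at most $CnB(m,n)$ in expectation.

In step 3, the cost of restriction $j$ is at most the number of shadow vertices of $X'$ for $\operatorname{lin}(v,a_j)$. This plane is independent of $X'$. Let $S_l$ be the supremum of $E(S)$ over instances with $d=n$, centres $0$ and at most $3m$ restrictions, of which at least $n$ have $r_i>0$ and exactly $l$ have $r_i<0$. Step 3 costs at most $\sum_lS_l$ in expectation, and $S_l\le CB(m,n)$.

At a shadow vertex of such an instance, at least $l-n$ of the negative restrictions are inactive. For each of these indices $i$, the vertex is a shadow vertex of $X_{-i}$ that lies in $H_i$. A fixed point satisfies a negative restriction with probability at most $\frac12$. Therefore

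$$(l-n)\,S_l\le\frac l2\,S_{l-1}.$$

For $l\ge3n$ this gives $S_l\le\frac34S_{l-1}$. Hence $\sum_lS_l\le CnB(m,n)$.

Finally, by Wendel's theorem the auxiliary vectors span $\mathbb R^n$ positively with probability $\frac12$, and in that case no restart occurs. Round $k$ is thus needed only on an event of probability $2^{1-k}$, which is independent of the data and of the $k$-th draw. Restarts at most double the bound. □

## 9 Final result, consequences and conclusions

Taking the supremum over all radial distributions, capacities and centres in the general model, Theorems 1 and 2 give

$$\sup E(S)=(2+o(1))\,n^2\sqrt{(em/n)^{2/(n-1)}-1}\qquad(n\to\infty,\ m/n\to\infty).$$

For every $n\ge3$ and $m\ge Cn$, this expression gives the supremum up to absolute constant factors. For $m\to\infty$ with $n$ large and fixed, it agrees with the asymptotic result (186) of Borgwardt (1999).

Some questions remain. We have not determined the best constant for fixed $n$, nor the true order when $m$ is close to $n$. Theorem 3 is proved for a common centre, and we do not claim that its additional factor $n$ is necessary. Capacities and centres chosen with knowledge of the row directions lie outside our model.

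## Appendix

**Proof of Lemma 2.** Differentiation gives $J'(q(h))=(n-2)\lambda$. This is nonnegative and decreases as $q$ increases, which proves the first assertion.

Put $\bar h=E(\theta^1\mid\theta^1>h)$. Direct integration gives $q\bar h=\frac{\mu_n}2(1-h^2)^{(n-1)/2}$. Hence

$$J(q)=\frac{(n-1)q\,\bar h}{\sqrt{1-h^2}},\qquad1+\lambda^2=\Big(\frac{\mu_n}{2q\bar h}\Big)^\eta. \tag{19}$$

Clearly $\bar h\ge\max\{h,\mu_n\}$. This gives the lower bound on $J$, and also $1+\lambda^2\le(2q)^{-\eta}$.

For an upper bound on $\bar h$ we change weights, as in Lemma 6 of Borgwardt (1999). Given $\theta^1>h$, the variable $1-(\theta^1)^2$ has density proportional to $x^{(n-3)/2}(1-x)^{-1/2}$ on $(0,1-h^2)$. Dropping the increasing second factor lowers its mean to $\frac{n-1}{n+1}(1-h^2)$. Thus $\bar h^2\le h^2+\eta(1-h^2)$, and

$$\frac{\bar h^2}{1-h^2}\le\lambda^2+\eta\le(2q)^{-\eta}-1+\eta\le\Big(\frac e{2q}\Big)^\eta-1.$$

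This is the upper bound on $J$.

Finally, $h^2\le\ln(1+\lambda^2)\le\eta\ln\frac1{2q}$, so $\bar h^2\le\min\{1,\eta\ln\frac e{2q}\}$. Insert this and $\mu_n\ge1/(C\sqrt n)$ into (19). □

**Proof of Lemma 5.** Put $h=|r|/t$ and $\mu=\mu_{n-1}$. Let $\xi$ be the first coordinate of a uniform point of $\omega_{n-1}$, so that $E|\xi|=\mu$.

The variable $\theta^T(x-p)$ has density $f(h)/t$ at the level $r$. Given that it takes this value, its derivative along $F$ is distributed as $\pm hc+\sqrt{1-h^2}\,\sigma\xi$. An affine function crosses the level at most once. Rice's formula for the expected number of crossings therefore gives the probability $\int_F\delta\,ds$, with

$$\delta=\frac{I(h)}t\,E|\lambda c+\sigma\xi|\quad(h<1),\qquad\delta=0\quad(h\ge1).$$

By symmetry of $\xi$, we have $E|\lambda c+\sigma\xi|\ge\mu\sigma\ge\mu\sigma^2$. This is the lower bound. For the upper bound, note that $tg'=(\mu\tau+\lambda)I(h)$.

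If $t>|r|/h_0$, then $\tau<12$, and (9) gives $(\mu+\lambda)I(h)\le4$. Since $|c|\le\sigma+c^2$,

$$\delta\le\frac{I(h)}t\big(\mu\sigma+\lambda\sigma+\lambda c^2\big)\le\frac{4\sigma}t+g'c^2.$$

If $\tau\ge12$, it suffices to show

$$E|\lambda c+\sigma\xi|\le\mu(\sigma^2+\tau c^2)=\mu\big(1+(\tau-1)c^2\big). \tag{20}$$

For $|c|\ge\frac12$, (9) gives

$$E|\lambda c+\sigma\xi|\le\mu+\lambda|c|\le\mu\big(1+\pi\sqrt\tau\,c^2\big),$$

and $\pi\sqrt\tau\le\tau-1$ for $\tau\ge12$.

For $|c|<\frac12$, we use $\Pr(|\xi|\le x)\le\sqrt{n-2}\,x$. For $n=3$ this is $\frac2\pi\arcsin x\le x$. For $n\ge4$ the density of $|\xi|$ is at most $(n-2)\mu\le\sqrt{n-2}$. It follows that

$$E|a+\xi|=\mu+\int_0^{|a|}\Pr(|\xi|\le x)\,dx\le\mu+\tfrac12\sqrt{n-2}\,a^2.$$

Take $a=\lambda c/\sigma$, and use $\sigma\ge\sqrt3/2$ and (9):

$$E|\lambda c+\sigma\xi|\le\mu\Big(1+\frac\pi{2\sqrt3}\,\tau c^2\Big).$$

Since $\frac\pi{2\sqrt3}\tau\le\tau-1$ for $\tau\ge12$, this proves (20). □

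**Proof of Lemma 7.** Condition on the optimal basis, say $\{1,\dots,n\}$, and on the optimal vertex $x$. With $h=1/\|x\|$, write

$$\theta_i=h\,\frac x{\|x\|}+\sqrt{1-h^2}\,\xi_i,\qquad\xi_i\in x^\perp,\quad\|\xi_i\|=1.$$

Let $D$ be the determinant with rows $(1,\xi_i)$. The objective $v$ is a positive multiple of $\sum_i\zeta_i\theta_i$, where $\zeta$ lies in the standard simplex. With $Y=\|\sum_i\zeta_i\xi_i\|^2$, we have $\tan^2\angle(v,x)=Y/\lambda^2$.

We use the spherical Blaschke–Petkantschin formula (Miles (1971)). Given their affine hull, $n$ independent uniform points of $\omega_n$ have density proportional to the volume of their simplex, relative to independent uniform points of the intersection sphere. This gives a factor $|D|$.

The solid angle element of the cone contributes a further factor proportional to $|D|\,\|\sum_i\zeta_i\theta_i\|^{-n}\,d\zeta$. Feasibility for the other restrictions depends only on $x$. So the conditional density of $(\xi_1,\dots,\xi_n,\zeta)$, relative to independent uniform variables, is proportional to

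$$D^2\,\big(h^2+(1-h^2)Y\big)^{-n/2}.$$

The second factor decreases in $Y$. Dropping it can only increase the mean of $Y$.

For independent uniform $\xi_i$, we claim that $E(D^2\,\xi_1^T\xi_2)\le0$. Expand $D^2$ over pairs of permutations. The coordinates of $(1,\xi_i)$ are orthogonal in $L^2$, so only pairs that agree at all $i\ge3$ survive. Equal permutations contribute zero by symmetry. Permutations that differ by the transposition of $1$ and $2$ contribute a nonpositive multiple of a squared norm. This proves the claim.

Consequently, the conditional mean of $Y$ is at most the mean of $\sum_i\zeta_i^2$ for uniform $\zeta$, which is $2/(n+1)$. Thus

$$E\big(\tan^2\angle(v,x)\mid x\big)\le2/\tau.$$

By (7), an optimum exists with probability $\Pr(Z_m\ge n)$, which tends to $1$. Lemma 1, applied to $m+1$ restrictions, gives $E\,q(h)\le(n+1)/(m+1)\to0$. By (10), $\tau\to\infty$ in probability, uniformly in $n$. The angle between $v$ and $x$ is acute, so $\chi_m\to1$. □

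## References

Adler, I., R. M. Karp, R. Shamir (1986). A family of simplex variants solving an $m\times d$ linear program in expected number of pivot steps depending on $d$ only. *Mathematics of Operations Research* **11** 570–590.

Bach, E., A. E. Black, S. Huiberts, S. Kafer (2025). Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613.

Bach, E., S. Huiberts (2025). Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

Black, A. E., F. Criado (2024). Random shadows of fixed polytopes. arXiv:2406.06936.

Borgwardt, K. H. (1987). *The Simplex Method, A Probabilistic Analysis*. Springer, Heidelberg.

Borgwardt, K. H. (1999). A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes. *Mathematics of Operations Research* **24** 544–603; corrected reprint, 925–984.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* **42** 488–499.

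Dadush, D., S. Huiberts (2020). A friendly smoothed analysis of the simplex method. *SIAM Journal on Computing* **49**(5); arXiv:1711.05667.

Gärtner, B., E. Welzl (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* **25** 569–590.

Göhl, M., K. H. Borgwardt (2014). The average number of pivot steps of the Simplex-Algorithm based on a generalized Rotation-Symmetry-Model. *Mathematical Methods of Operations Research* **80** 329–366.

Kelner, J. A., D. A. Spielman (2006). A randomized polynomial-time simplex algorithm for linear programming. *Proceedings of the 38th ACM Symposium on Theory of Computing* 51–60.

Miles, R. E. (1971). Isotropic random simplices. *Advances in Applied Probability* **3** 353–382.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica* **11** 109–111.
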